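# Two-person zero-sum linear quadratic games with Markov chains and fractional Brownian motion: existence of the value under state observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discounted zero-sum linear quadratic game with Markov switching, controlled Brownian noise and additive fractional Brownian noise of Hurst index $H>1/2$. We ask whether it keeps its value when the players observe the state, the chain and past actions, but not the two noises. The noises are scalar and enter in the same direction. Strategies are pure, eventually stabilizing, and revised at discrete times chosen by each player. We assume that the Riccati equations have a stabilizing saddle solution and that, in every regime, the Brownian volatility depends on both controls and, in closed loop, on the state. We prove that the value exists for every initial state if and only if an explicit quadratic form vanishes on an explicit subspace in each regime. This condition does not involve $H$. When the forms are semidefinite of one sign and not all zero, the value fails to exist for almost every initial state, and we find the limit of the gap along almost every ray of initial states. The proof rests on strategies that uncover or mask the fractional noise by acting on the Brownian volatility.

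## 1. Introduction

Linear quadratic (LQ) games are the basic model of two opponents steering one system. Under Brownian noise their equilibria are feedbacks of the state, so the players never need to observe the noise itself. In infinite horizon this theory was developed by Sun, Yong and Zhang [16], and it was extended to Markov switching by Wu, Li, Xiong and Zhang [17].

Fractional Brownian motion (fBm) has memory, and optimal controls then contain a prediction of the future noise. This was shown for regulators in [4, 9] and for games in [3]. Han, Hu and Li [6] recently developed dynamic programming for fully observed systems driven by an fBm and its underlying Brownian motion. When an additive fBm is the only noise, it can be read off from the state and the controls. Liu, Fan and Li [11] introduced a game which has, besides a Markov chain and an additive fBm, an independent Brownian noise whose volatility both players control. Their controls may depend on each noise separately. However, the state of such a system may show only the sum of the two noises, and the players themselves decide how much one covers the other. We therefore ask: *does the game still have a value when the players see the state but not the noises?*

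Under partial observation, a separation principle for fractional noise was proved in [10], and saddle points of Brownian games were constructed in [18, 19]. In these works the controls do not affect the quality of the information. When they do, certainty equivalence can fail already for one controller [1, 15]. Discrete-time LQ games in which measurements are bought or jammed by separate decisions are studied in [8, 12]. For Brownian games with observed state and controlled volatility, Possamaï, Touzi and Zhang [14] prove existence of the value under Isaacs-type conditions. To our knowledge, the question above has not been considered.

We answer it for the system (2.4), in which two scalar noises enter in the same direction, and for the pure strategies of Section 4. We use a Riccati hypothesis (Assumption A) and a nondegeneracy hypothesis (Assumption B). Let $V$ be the value with observed noises, and let $V^-,V^+$ be the lower and upper values with observed state. Section 3 attaches to each regime $i$ a symmetric matrix $\Gamma(i)$ and a subspace $\mathcal N(i)$, both independent of $H$. Our contributions are as follows.

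- We prove that $V^-\le V\le V^+$, and that $V^-=V^+$ for every initial state if and only if the quadratic form of $\Gamma(i)$ vanishes on $\mathcal N(i)$ for every $i$ (Theorem 6.3). The state dimension and the number of regimes are arbitrary.
- If these forms are nonnegative and not all zero, then $V^-=V<V^+$ for almost every initial state. Along almost every ray, the gap tends to the entire contribution of noise prediction to the value. The nonpositive case is symmetric (Theorem 6.5).
- Without a sign condition, the nonvanishing of one explicit number rules out a value for almost every initial state (Theorem 6.6). For a scalar state and a positive Riccati solution, this happens unless $\Gamma\equiv0$ (Corollary 6.7).

The players have identical information throughout. The value exists in the same class of strategies if the noises are observed, if the Brownian noise is absent, or if $H=1/2$. Its loss is thus caused by the combination of noises proposed in [11].

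Section 2 fixes the notation. Section 3 solves the game with observed noises. Section 4 defines the game with observed state and bounds what a player can guarantee. Section 5 constructs the opponent's replies. Section 6 proves the main results, and Section 7 concludes.

## 2. Preliminaries and notations

Let $W$ be a real Brownian motion and $B^H$ a real fBm with $H\in(\frac12,1)$. Let $\alpha$ be an irreducible Markov chain on a finite set $\mathbb S$, with fixed initial regime, generator $(q_{ij})$ and transition probabilities $p_{ij}(t)$. The three processes are independent, and $(\mathcal F_t)$ is their augmented filtration. Fix $K<0$ and put
$$a=H-\tfrac12,\qquad \varphi(t)=H(2H-1)|t|^{2a-1}.$$
We use the following spaces and norms.

- $L^{2,K}$ is the space of progressively measurable processes with finite norm $\|\cdot\|$ for the inner product $(f,g)=E\int_0^\infty e^{2Kt}\langle f,g\rangle\,dt$.
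- $\mathbb H$ is the closed linear span of $B^H$ in $L^2(\Omega)$, whose norm is denoted by $|\cdot|_2$.
- For a finite union of intervals $O$, $\mathbb H_O$ is the closed span of the increments of $B^H$ over subintervals of $O$. The orthogonal projection onto it is $\Pi_O$.
- $\|f\|_H^2=\iint f(t)f(r)\varphi(t-r)\,dt\,dr$ for functions on $\mathbb R$. Thus $|\int f\,dB^H|_2=\|f\|_H$ when $f$ is supported in $[0,\infty)$.

Constants $c$ may change from line to line, but never depend on the initial state or on strategies. Since $\sup_t\int_U\varphi(t-r)\,dr\le c|U|^{2a}$, Schur's test gives
$$\|f1_U\|_H\le c|U|^a\|f\|_{L^2(U)}.\tag{2.1}$$
Also $\|f\|_H^2=c\int|\hat f(\omega)|^2|\omega|^{-2a}d\omega$, and compactly supported $2a$-Hölder functions belong to the Sobolev space $W^{a,2}(\mathbb R)$. By Plancherel's identity, for step functions $f$ and for $g$ supported in a fixed compact interval,
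$$\Big|\int fg\,dt\Big|\le c\|f\|_H\|g\|_{C^{2a}}.\tag{2.2}$$
We also use the prediction formula of Gripenberg and Norros [5]: for $0<t<T$,
$$E[B^H(T)-B^H(t)\mid\mathcal F_t]=\frac{\sin\pi a}{\pi}\int_0^t r^{-a}(t-r)^{-a}\int_t^T\frac{\rho^a(\rho-t)^a}{\rho-r}\,d\rho\;dB^H(r).\tag{2.3}$$

The state $x\in\mathbb R^n$ is controlled by $u=(u_1,u_2)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ through
$$dx=(Ax+Bu)\,dt+G\,(\sigma\,dW+dB^H),\qquad \sigma=Cx+Du,\qquad x(0)=x_0.\tag{2.4}$$
Here $G\in\mathbb R^n\setminus\{0\}$ is constant, $B=(B_1,B_2)$, and $C$ and $D=(D_1,D_2)$ are row vectors. Player 1 minimizes and Player 2 maximizes
$$J(u)=\tfrac12\big[(Qx,x)+2(Sx,u)+(Ru,u)\big],$$
with $Q$ and $R$ symmetric. The coefficients $A,B,C,D,Q,S,R$ are functions on $\mathbb S$, evaluated at $\alpha(t)$. A control is *admissible* if $u,x\in L^{2,K}$. For $n=1$, the requirement that the two noises share the direction $G$ is no restriction.

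## 3. Infinite horizon game with observed noises

For symmetric matrices $P(i)$, $i\in\mathbb S$, put
$$\kappa=G^TPG,\qquad \hat R=R+\kappa D^TD,\qquad L=B^TP+\kappa D^TC+S,$$
$$\Theta=-\hat R^{-1}L,\qquad \Xi=-\hat R^{-1}B^T,\qquad \tilde A=A+B\Theta,\qquad \tilde C=C+D\Theta.$$
Subscripts $1,2$ denote the blocks belonging to the two players.

**Assumption A.** There is $P$ such that $\hat R_{11}>0>\hat R_{22}$ and
$$2KP+PA+A^TP+\kappa C^TC+Q-L^T\hat R^{-1}L+\sum_jq_{ij}P(j)=0\tag{3.1}$$
in every regime $i$. It is stabilizing, that is, there are matrices $P_0(i)>0$ with
$$2KP_0+P_0\tilde A+\tilde A^TP_0+(G^TP_0G)\tilde C^T\tilde C+\sum_jq_{ij}P_0(j)<0.$$

*Remark.* This is the strict form of the usual condition for a closed-loop saddle point [16, 17]. It replaces Assumption D of [11], which as printed requires both $R>0$ and $R_{22}\le0$. We use no result of [11].

Define an operator on functions $f:\mathbb S\to\mathbb R^n$ by
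$$(\mathcal Af)(i)=(2K+\tilde A(i)^T)f(i)+\sum_jq_{ij}f(j).$$

**Lemma 3.1.** *Let Assumption A hold. The solution of $d\xi=(\tilde A\xi+f)\,dt+G(\tilde C\xi+g)\,dW$ satisfies $\|\xi\|\le c(|\xi(0)|+\|f\|+\|g\|)$. Moreover, $|e^{r\mathcal A}|\le ce^{Kr}$ for $r\ge0$.*

*Proof.* Itô's formula for $e^{2Kt}\langle P_0\xi,\xi\rangle$ and Young's inequality give the first estimate. For $f=g=0$ they also give $E|\xi(r)|^2\le ce^{-2Kr}|\xi(0)|^2$. In that case, for a chain started at $i$ and any $h:\mathbb S\to\mathbb R^n$, Dynkin's formula yields
$$\langle(e^{r\mathcal A}h)(i),\xi(0)\rangle=e^{2Kr}E\langle h(\alpha(r)),\xi(r)\rangle.$$
This proves the second estimate. ∎

We may therefore set
$$\psi(r,\cdot)=e^{r\mathcal A}(PG),\qquad Z(t,i)=\int_t^\infty\psi(r-t,i)\,dB^H(r),\qquad \eta(t,i)=\Pi_{[0,t]}Z(t,i),$$
and $\eta(t)=\eta(t,\alpha(t))$. These variables have uniformly bounded second moments. The objects in our criterion are
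$$\Gamma=B\hat R^{-1}B^T,\qquad \mathcal N(i)=\operatorname{span}\{\psi(r,i):r\ge0\}=\operatorname{span}\{(\mathcal A^k(PG))(i):0\le k<n|\mathbb S|\}.$$
Note that $\eta(t)\in\mathcal N(\alpha(t))$. We write $\Gamma|_{\mathcal N}\ge0$ if $\langle\Gamma(i)\xi,\xi\rangle\ge0$ for all $i$ and all $\xi\in\mathcal N(i)$. The relations $\Gamma|_{\mathcal N}\le0$ and $\Gamma|_{\mathcal N}=0$ are defined likewise.

Let $x^*,u^*,\sigma^*$ correspond to the feedback $u=\Theta x+\Xi\eta$. It is admissible, by Lemma 3.1 applied to $x^*-GB^H$. Put $V=J(u^*)$. The next result adapts the completion of squares in [3, 4, 16].

**Theorem 3.2.** *Let Assumption A hold. For an admissible $u$, put $v=u-\Theta x-\Xi\eta$. Then*
$$J(u)=V+\tfrac12(\hat Rv,v),\qquad \|\sigma-\sigma^*\|\le c\|v\|.\tag{3.2}$$

*Proof.* The martingale $M(t)=E[Z(0,\cdot)\mid\mathcal F_t]$ is independent of $(W,\alpha)$. It is continuous because the filtration of an fBm is Brownian. Since $\eta(t,\cdot)=e^{-t\mathcal A}(M(t)-\int_0^t\psi\,dB^H)$,
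$$d\eta(t,\cdot)=-\mathcal A\eta(t,\cdot)\,dt-PG\,dB^H+e^{-t\mathcal A}dM.$$
The fractional terms therefore cancel in $y=Px^*+\eta$, which is a semimartingale. The classical Itô formula and (3.1) give
$$dy=-\big[(2K+A^T)y+\kappa C^T\sigma^*+Qx^*+S^Tu^*\big]dt+PG\sigma^*dW+dM',$$
where $M'$ is a martingale orthogonal to $W$. By the definition of $u^*$,
$$B^Ty+\kappa D^T\sigma^*+Sx^*+Ru^*=0.$$

The differences $\bar x=x-x^*$ and $\bar u=u-u^*$ solve (2.4) without $B^H$ and with zero initial state. Apply Itô's formula to $e^{2Kt}\langle y,\bar x\rangle$ and to $e^{2Kt}\langle P\bar x,\bar x\rangle$ on $[0,T]$. Let $T\to\infty$ along a sequence on which $e^{2KT}E(|y(T)|^2+|\bar x(T)|^2)\to0$. We obtain
$$(Qx^*+S^Tu^*,\bar x)+(Sx^*+Ru^*,\bar u)=0,$$
$$(Q\bar x,\bar x)+2(S\bar x,\bar u)+(R\bar u,\bar u)=(\hat R(\bar u-\Theta\bar x),\bar u-\Theta\bar x).$$
As $\bar u-\Theta\bar x=v$, the identity in (3.2) follows. Finally, $\sigma-\sigma^*=\tilde C\bar x+Dv$, and $\|\bar x\|\le c\|v\|$ by Lemma 3.1. ∎

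## 4. Infinite horizon game with observed state

An *action* of Player $k$ is a pair $(F,b)$ of functions on $\mathbb S$, with values in $\mathbb R^{m_k\times n}$ and $\mathbb R^{m_k}$. While it is in force,
$$u_k(t)=F(\alpha(t))x(t)+b(\alpha(t)).$$
The *history* at time $t$ consists of the paths of $x$ and $\alpha$ on $[0,t]$ and of both players' actions on $[0,t)$.

A *strategy* $\beta_k$ consists of deterministic decision times $0=t_0<t_1<\cdots\to\infty$ and of Borel rules selecting the action on $[t_j,t_{j+1})$ from the history at $t_j$. The actions must be uniformly bounded and, to ensure stability, must have $F=\Theta_k$ after some deterministic time. The decision times, the bound and this last time all depend on the strategy.

Between decision times, (2.4) is a linear equation. Hence every pair of strategies has a unique outcome, which is admissible by Lemma 3.1. Let $\mathcal G_t$ be the $\sigma$-field generated by its history at $t$, and define
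$$V^-=\sup_{\beta_2}\inf_{\beta_1}J\ \le\ V^+=\inf_{\beta_1}\sup_{\beta_2}J.$$

Replacing $J$ by $-J$ and exchanging the players preserves Assumption A and the process $\sigma^*$. It changes the signs of $P,\eta,\Gamma$ and $V$. Every statement about $V^+$ thus has a symmetric statement about $V^-$.

We first check, in our setting, the familiar principle that the filter does not depend on the strategies.

**Lemma 4.1.** *For each $t$ there is a Borel function $\pi_t$ of the history which, under every pair of strategies, is the conditional law of $B^H$ given $\mathcal G_t$.*

*Proof.* Start (2.4) at time $r$ from a given state and regime, and hold a given pair of actions on $[r,t)$. Replace $B^H$ by a continuous path of law $\pi$, independent of $W$ and $\alpha$. The joint law of this path and of $(x,\alpha)|_{[r,t]}$ is a Borel function of these data. A Borel kernel on a product of standard Borel spaces has a jointly Borel disintegration [2, Proposition 7.27]. So the conditional law of the path is a Borel function $\mathcal B$ of the data and of $(x,\alpha)|_{[r,t]}$.

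Let $\pi_0$ be the law of $B^H$. Given a history at $t$, let $[r,t)$ be the maximal final interval on which the pair of actions is constant, and obtain $\pi_t$ by applying $\mathcal B$ with $\pi=\pi_r$.

Fix two strategies and use induction on the number of their decision times before $t$. For such a decision time $r$, consider the auxiliary play that holds until $t$ the actions in force at $r$. Given $\alpha(r)$, the increments of $W$ and the path of $\alpha$ after $r$ are independent of $B^H$ and $\mathcal G_r$. Hence $\mathcal B$, with $\pi=\pi_r$, gives the conditional law of $B^H$ in the auxiliary play. The event that $[r,t)$ is the maximal interval is determined by either of the two histories, since they agree until the first change of action after $r$. On this event the histories coincide, and so do the conditional laws. Finitely many such events partition $\Omega$. ∎

**Theorem 4.2.** *Let Assumption A hold and put $\Delta=\frac12(\Gamma\eta,\eta)$, which does not depend on $x_0$.*

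(i) *If $\Gamma|_{\mathcal N}\ge0$, then $V\le V^-\le V^+\le V+\Delta$.*

(ii) *If $\Gamma|_{\mathcal N}\le0$, then $V+\Delta\le V^-\le V^+\le V$.*

*Proof.* For any outcome put $\hat\eta(t)=E[\eta(t)\mid\mathcal G_t]$ and $z=u-\Theta x-\Xi\hat\eta$. Since $z(t)$ is $\mathcal G_t$-measurable and $\hat R_{22}<0$, (3.2) gives
$$2(J-V)=(\hat Rz,z)+(\Gamma(\eta-\hat\eta),\eta-\hat\eta)\le c\|z_1\|^2+(\Gamma(\eta-\hat\eta),\eta-\hat\eta).\tag{4.1}$$

We show that Player 1 can make $\|z_1\|$ small, uniformly in $\beta_2$. Approximate the process $t\mapsto\eta(t,\cdot)$ within $\varepsilon$ in norm by a finite sum $\sum_l1_{[r_l,r_{l+1})}X_l$, where the $X_l$ are bounded Borel functions of $B^H$. Choose decision times of mesh at most $h$ that include the $r_l$. At $t_j\in[r_l,r_{l+1})$ play
$$F=\Theta_1,\qquad b(i)=\Xi_1(i)E[X_l(i)\mid\mathcal G_{t_j}],$$
and play $(\Theta_1,0)$ outside these intervals. By Lemma 4.1 this is one strategy, independent of $\beta_2$. Orthogonality of martingale increments gives
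$$\sum_j\int_{t_j}^{t_{j+1}}\big|E[X_l\mid\mathcal G_t]-E[X_l\mid\mathcal G_{t_j}]\big|_2^2\,dt\le h|X_l|_2^2.$$
Thus $\|z_1\|^2\le c\varepsilon^2+ch\sum_l|X_l|_2^2$ against every $\beta_2$.

The last term of (4.1) is nonpositive in case (ii). In case (i) it equals $2\Delta-(\Gamma\hat\eta,\hat\eta)\le2\Delta$. This proves the bounds on $V^+$, and those on $V^-$ follow by symmetry. ∎

*Remark.* If the noises are added to the history, or if $C=D=0$, then $\hat\eta=\eta$, and the same proof gives $V^-=V^+=V$ for any $\Gamma$. If $B^H$ is replaced by a second Brownian motion, then $\eta=0$ and $u=\Theta x$ is a saddle point.

## 5. Probing and jamming

**Assumption B.** For every $i\in\mathbb S$, the row vectors $D_1(i)$, $D_2(i)$ and $\tilde C(i)$ are nonzero.

A *schedule* is a random set of times of the form
$$U=\bigcup_{l:\ \alpha(r_l)\in\mathbb S_l}[r_l,r_{l+1}),$$
with finitely many deterministic times $0\le r_0<r_1<\cdots$ and sets $\mathbb S_l\subset\mathbb S$. The replying player will mask the fBm on $U$ and uncover it elsewhere.

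Let $\mathcal H_t$ be generated by $\alpha$ and by $Y^U=\int_0^\cdot1_{U^c}\,dB^H$ up to time $t$. Put
$$\eta^U(t)=E[\eta(t)\mid\mathcal H_t],\qquad e^U=\eta-\eta^U,\qquad \mathcal E(U)=(\Gamma e^U,e^U).$$
Given the path of $\alpha$, we have $\eta^U(t)=\Pi_{[0,t]\setminus U}Z(t,\alpha(t))$. None of these objects depends on $x_0$ or on the strategies. In this section the constants $c$ do not depend on $U$.

**Lemma 5.1.** *Let Assumptions A and B hold. For every strategy $\beta_1$, schedule $U$ and $\delta,\varepsilon>0$, there is a strategy $\beta_2$ whose outcome against $\beta_1$ satisfies $|\sigma|\ge\delta$ on $U$ and*
$$\|u_2-\Theta_2x-\Xi_2\eta^U\|\le\varepsilon+c\delta\,\|1_U1_{\{\sigma=\delta\}}\|.\tag{5.1}$$

*Proof.* By density of simple adapted processes, there is a bounded step process $\zeta$ with $\|\Xi_2(\zeta-\eta^U)\|\le\varepsilon/2$ and with the following properties. It vanishes after an integer time $T$ such that $U\subset[0,T)$. On each of its finitely many steps, it is a continuous function of finitely many values of $\alpha$ and $Y^U$, taken no later than the start of the step.

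For $\gamma\in(0,1)$ and an integer $\nu>\delta$, put
$$\mathcal P=\bigcup_{0\le j<\nu T}\Big[\frac j\nu,\frac{j+\gamma}\nu\Big).$$
By (2.4), the process $Y=\int_0^\cdot\sigma\,dW+B^H$ is a function of the history. So is $Y_\nu=\gamma^{-1}\int_0^\cdot1_{\mathcal P\setminus U}\,dY$. Let $\zeta_\nu$ be $\zeta$ with $Y_\nu$ substituted for $Y^U$.

The decision times of Player 2 are those of $\beta_1$, together with the endpoints occurring in $\zeta$, $U$ and $\mathcal P$. At each of them, the action of Player 1 on the next step is a known function of the history. Define
$$\bar u_2=\Theta_2x+\Xi_2\zeta_\nu,\qquad \bar\sigma=Cx+D_1u_1+D_2\bar u_2.$$
The quantity $\bar\sigma(t)$ is affine in $x(t)$. Let $\bar\sigma^\flat(t)$ be the same expression with $x(t)$ replaced by the state at the last decision time. Let $\chi(y)=\delta$ for $|y|<\delta$, and let $\chi(y)$ be the truncation of $y$ to $[-\nu,\nu]$ otherwise. Player 2 uses
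$$u_2=\bar u_2+\frac{D_2^T}{|D_2|^2}(\sigma^\circ-\bar\sigma),\qquad
\sigma^\circ=\begin{cases}0&\text{on }\mathcal P\setminus U,\\ \chi(\bar\sigma^\flat)&\text{on }U,\\ \bar\sigma&\text{elsewhere.}\end{cases}$$
This is a strategy in the sense of Section 4, and it makes $\sigma=\sigma^\circ$. In particular $|\sigma|\ge\delta$ on $U$.

Below, $c'$ may depend on all the data except $\nu$ and $\gamma$. We have $|u(t)|\le c'(1+\sup_{r\le t}|x(r)|)$. The Burkholder–Davis–Gundy and Gronwall inequalities then give
$$E\sup_{t\le T}|x(t)|^4\le c',\qquad E|x(t)-x(r)|^2\le c'|t-r|\quad(r,t\le T).$$
Consequently
$$\|1_{\mathcal P}\bar\sigma\|^2\le c'\gamma,\qquad \|1_U(\bar\sigma-\bar\sigma^\flat)\|^2+\|1_U(|\bar\sigma^\flat|-\nu)^+\|^2\le c'/\nu.$$
On $U$ we have $|\sigma-\bar\sigma^\flat|\le2\delta1_{\{\sigma=\delta\}}+(|\bar\sigma^\flat|-\nu)^+$. Hence
$$\|u_2-\bar u_2\|\le c'(\gamma^{1/2}+\nu^{-1/2})+c\delta\|1_U1_{\{\sigma=\delta\}}\|.$$

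Since $\sigma=0$ on $\mathcal P\setminus U$,
$$Y_\nu(t)-Y^U(t)=\int_0^tf_\nu\,dB^H,\qquad f_\nu=(\gamma^{-1}1_{\mathcal P}-1)1_{U^c}.$$
Fix $\gamma$ and one of the finitely many values of $U$. As $\nu\to\infty$, the functions $f_\nu(r)f_\nu(r')$ tend to zero weak-* in $L^\infty([0,T]^2)$. The kernel $\varphi(r-r')$ is integrable there, because $H>\frac12$. Thus $Y_\nu(t)\to Y^U(t)$ in $L^2(\Omega)$ for $t\le T$, and $\|\zeta_\nu-\zeta\|\to0$ by bounded convergence. Choosing first $\gamma$ small and then $\nu$ large proves (5.1). ∎

*Remark.* The lemma uses the fact that an fBm with $H>1/2$ is nearly determined by its increments on a finely spread set of small measure. This is related to the sets of positive measure that support no function of positive Sobolev regularity; see [7].

The next lemma shows that a lower bound on the volatility hides the fBm, however the players adapt their actions.

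**Lemma 5.2.** *Let Assumption A hold, and let $U$ be a schedule with $|U|\le\tau$, where $\tau>0$ is deterministic. If an outcome satisfies $|\sigma|\ge\delta$ on $U$, then for every $t$,*
$$\big|E[e^U(t)\mid\mathcal G_t\vee\mathcal H_t]\big|_2\le c\,\tau^a\delta^{-1}|e^U(t)|_2.$$

*Proof.* Condition on the path of $\alpha$, so that $U$ is deterministic. Let $\xi\in\mathbb H$ be a nonzero component of $e^U(t)$, normalized to variance one, and put $h(r)=E[\xi B^H(r)]$ for $r\le t$. Since $\xi\perp\mathbb H_{[0,t]\setminus U}$, (2.1) gives
$$\Big|\int_0^tf\,dh\Big|\le c\tau^a\|f\|_{L^2(U)}$$
for step functions $f$ on $[0,t]$. Hence $h$ is absolutely continuous, $\dot h=0$ off $U$, and $\|\dot h\|_{L^2}\le c\tau^a$.

On $[0,t]$ define
$$\tilde B^H=B^H-\xi h,\qquad \vartheta=\xi\dot h\,\sigma^{-1}1_U,\qquad \tilde W=W+\int_0^\cdot\vartheta\,dr.$$
Then $\tilde B^H$ is independent of $\xi$, and $\sigma\,dW+dB^H=\sigma\,d\tilde W+d\tilde B^H$.

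Enlarge the filtration initially by the whole path of $B^H$. Since $\int_0^t\vartheta^2dr\le c\xi^2\tau^{2a}\delta^{-2}$, Novikov's condition holds conditionally on that path. Define a probability measure by
$$d\tilde{\mathbb P}=\exp\Big(-\int_0^t\vartheta\,dW-\frac12\int_0^t\vartheta^2dr\Big)d\mathbb P.$$
Under $\tilde{\mathbb P}$, the law of $B^H$ is unchanged and $\tilde W$ is a Brownian motion independent of $B^H$. So under $\tilde{\mathbb P}$ the variable $\xi$ is standard normal and independent of $(\tilde W,\tilde B^H)$.

Let $m=E[\xi\mid\tilde W,\tilde B^H]$, computed under $\mathbb P$. Then $\tilde E\,e^{m\xi-m^2/2}=1$, and Jensen's inequality gives
$$\tfrac12Em^2=E\big[m\xi-\tfrac12m^2\big]\le E\log\frac{d\mathbb P}{d\tilde{\mathbb P}}=\tfrac12E\int_0^t\vartheta^2dr\le c\tau^{2a}\delta^{-2}.$$

The outcome solves the same piecewise linear equation with driving noises $(\tilde W,\tilde B^H)$. By strong existence and pathwise uniqueness, its history at $t$ is a function of these noises. The process $Y^U$ is a function of $\tilde B^H$ on $[0,t]$. Hence the conditional expectation of $\xi$ given $\mathcal G_t\vee\mathcal H_t$ has norm at most $|m|_2$. It remains to sum over the components and integrate over $\alpha$. ∎

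**Theorem 5.3.** *Let Assumptions A and B hold. There are $c>0$ and $\theta_0\in(0,1)$ such that, for every $x_0$, every schedule with $|U|\le\tau$ and every $\theta\in(0,\theta_0]$,*
$$2(V^--V)-\mathcal R\le\mathcal E(U)\le2(V^+-V)+\mathcal R,\tag{5.2}$$
*where*
$$\mathcal R=c\,\theta^2\|e^U\|^2+c\,\mu,\qquad \mu=\theta^{-2}\tau^{2a}\int_0^\infty\mathbb P\big(t\in U,\ |\sigma^*(t)|\le2\theta^{-2}\tau^a\big)\,dt.$$
*In particular, $V^-\le V\le V^+$ and*
$$2(V^+-V^-)\ge|\mathcal E(U)|-\mathcal R.\tag{5.3}$$

*Proof.* Fix $\beta_1$ and take the reply of Lemma 5.1 with $\delta=\tau^a/\theta$. Write $e=e^U$ and $z=u-\Theta x-\Xi\eta^U$, so that $v=z-\Xi e$. By (3.2),
$$2(J-V)=(\hat Rz,z)+2(z,B^Te)+\mathcal E(U).$$
Since $z(t)$ is $\mathcal G_t\vee\mathcal H_t$-measurable, Lemma 5.2 gives $|(z,B^Te)|\le c\theta\|z\|\|e\|$. Since $\hat R_{11}>0$, there is $c_0>0$ with $(\hat Rz,z)\ge c_0\|z\|^2-c\|z_2\|^2$.

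Where $\sigma=\delta$, either $|\sigma^*|\le2\delta/\theta$ or $|\sigma-\sigma^*|\ge\delta/\theta$. Therefore (5.1), Chebyshev's inequality and (3.2) give
$$\|z_2\|^2\le c\big(\varepsilon^2+\mu+\theta^2\|\sigma-\sigma^*\|^2\big)\le c\big(\varepsilon^2+\mu+\theta^2\|z\|^2+\theta^2\|e\|^2\big).$$
For small $\theta_0$, the terms containing $\|z\|$ are absorbed by $c_0\|z\|^2$, and
$$2(J-V)\ge\mathcal E(U)-c(\varepsilon^2+\mu+\theta^2\|e\|^2).$$
As $\varepsilon$ and $\beta_1$ are arbitrary, the right inequality of (5.2) follows. The left one is symmetric. For $U=\emptyset$ both $\mathcal E(U)$ and $\mathcal R$ vanish. This gives $V^-\le V\le V^+$, and then (5.3). ∎

We now determine when some schedule has $\mathcal E(U)\ne0$, and when this term dominates $\mathcal R$.

## 6. Existence of the value

For $X\in\mathbb H$ write, whenever the derivatives exist,
$$\partial_rX=\frac d{dr}E[XB^H(r)],\qquad \partial_r^OX=\partial_r(X-\Pi_OX).$$
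Call $X$ *regular at $r$* if $\rho\mapsto\partial_\rho X$ is $2a$-Hölder near $r$. The following lemma describes the effect of observing one more short interval. Its proof uses the mechanism behind the local independence theorem of Norros and Saksman [13].

**Lemma 6.1.** *There is $c_H>0$ with the following property. Let $O\subset(0,\infty)$ be a finite union of compact intervals, possibly empty. Let $r\in(0,\infty)\setminus O$ and $O_\ell=O\cup[r,r+\ell]$. If $X$ and $X'$ are regular at $r$, then as $\ell\downarrow0$,*
$$\ell^{2H-2}E[X'(\Pi_{O_\ell}-\Pi_O)X]\to c_H\,\partial_r^OX\,\partial_r^OX'.\tag{6.1}$$
*If moreover $s\in(0,\infty)\setminus(O\cup\{r\})$ and $\partial_sX$ exists, then*
$$\ell^{2H-2}(\partial_s^{O_\ell}X-\partial_s^OX)\to-c_H\,\varphi^O(r,s)\,\partial_r^OX.\tag{6.2}$$
*The number $\varphi^O(r,s)$ does not depend on $X$. It equals $\varphi(r-s)$ for $O=\emptyset$, and tends to $\varphi(r-s)$ when $O=[r',r'+\ell']$ shrinks to a point $r'\notin\{r,s\}$. For small $\ell$, the left sides of (6.1) and (6.2) are bounded in terms of $|X|_2$, $|X'|_2$ and the Hölder norms of $\partial X$, $\partial X'$ near $r$.*

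*Proof.* For $g$ on $[0,1]$, let $\|g\|_*$ be the supremum of $\int_0^1fg$ over step functions $f$ on $[0,1]$ with $\|f\|_H\le1$. By (2.2), $\|g\|_*\le c\|g\|_{C^{2a}[0,1]}$. Put $c_H=\|1\|_*^2>0$ and $I=[r,r+\ell]$. By self-similarity,
$$\ell^{H-1}|\Pi_IX|_2=\|\rho\mapsto\partial_{r+\ell\rho}X\|_*\to c_H^{1/2}|\partial_rX|.\tag{6.3}$$

For $\xi=\int_Of\,dB^H$ we have $\partial_\rho\xi=\int_Of(t)\varphi(t-\rho)\,dt$. Apply (2.2) to smooth cutoffs of $\varphi(\cdot-\rho)$ and $\varphi'(\cdot-\rho)$. This bounds the $C^1$ norm of $\partial\xi$ near any point outside $O$ by a multiple of $|\xi|_2$. The bound extends to all $\xi\in\mathbb H_O$. Hence $X_0=X-\Pi_OX$ is regular at $r$, and the operator $\Pi_I\Pi_O$ has norm $O(\ell^{1-H})$. It follows that
$$|(\Pi_{O_\ell}-\Pi_O)X|_2=\sup_{\xi\in\mathbb H_I\setminus\{0\}}\frac{E[X_0\xi]}{|\xi-\Pi_O\xi|_2}=(1+o(1))\,|\Pi_IX_0|_2.$$
Now (6.3) and polarization give (6.1), together with the stated bound.

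For (6.2), fix a finite union $O'$ of compact intervals whose interior contains $O\cup\{r\}$, with $s\notin O'$. The functional $\partial_s$ is bounded on $\mathbb H_{O'}$, so it equals $E[X'\,\cdot\,]$ there for some $X'\in\mathbb H_{O'}$. In the interior of $O'$ we have $\partial_\rho X'=\varphi(\rho-s)$. Thus (6.1) yields (6.2) with
$$\varphi^O(r,s)=\varphi(r-s)-\partial_r\Pi_OX'.$$
When $O$ shrinks to a point, with $O'$ fixed, $|\Pi_OX'|_2\to0$ by (6.3). Hence $\partial_r\Pi_OX'\to0$. ∎

**Lemma 6.2.** *Let Assumption A hold. If $\mathcal E(U)=0$ for every schedule $U$, then $\Gamma|_{\mathcal N}=0$.*

*Proof.* We have $\partial_rZ(t,j)=g_j(t-r)$, where
$$g_j(w)=\int_0^\infty\psi(\rho,j)\varphi(\rho+w)\,d\rho.$$
This function is bounded and $2a$-Hölder on $\mathbb R$, because $\int_{\mathbb R}|\varphi(\rho+h)-\varphi(\rho)|\,d\rho=c|h|^{2a}$. So the bounds of Lemma 6.1 hold for the components of $Z(t,j)$ uniformly in $t$. This justifies the passages to the limit under the integrals below.

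Fix $s>0$ and $i\in\mathbb S$. For functions of $(t,j)$ define the symmetric bilinear form
$$\mathfrak q(f,f')=\int_s^\infty e^{2Kt}\sum_jp_{ij}(t-s)\langle\Gamma(j)f(t,j),f'(t,j)\rangle\,dt.$$

*Step 1.* Let $O\subset(0,s)$ be a finite union of compact intervals and $T>s+\ell$. Up to endpoints, $U=[0,T)\setminus O$ is a schedule. Let $U'=U\setminus[s,s+\ell)$ if $\alpha(s)=i$, and $U'=U$ otherwise. Given $\alpha$, the components of $d=\eta^{U'}-\eta^U$ are orthogonal to those of $e^{U'}$ at each time. Hence
$$0=\mathcal E(U)-\mathcal E(U')=(\Gamma d,d).$$
We have $d(t)=0$ for $t\le s$, while for $s<t\le T$,
$$d(t)=1_{\{\alpha(s)=i\}}\big(\Pi_{O\cup[s,t\wedge(s+\ell)]}-\Pi_O\big)Z(t,\alpha(t)).$$
Times after $T$ contribute at most $ce^{2KT}$. Let $T\to\infty$, multiply by $\ell^{2H-2}$ and let $\ell\to0$. Since $\mathbb P(\alpha(s)=i)>0$, (6.1) gives
$$\mathfrak q(\partial_s^OZ,\partial_s^OZ)=0\quad\text{for every such }O.\tag{6.4}$$

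*Step 2.* Take distinct $r_1,r_2\in(0,s)$. Let $O$ be empty, or equal to $[r_2,r_2+\ell']$ with $\ell'$ small, so that $\varphi^O(r_1,s)>0$. Subtract (6.4) for $O$ from (6.4) for $O\cup[r_1,r_1+\ell]$, and apply (6.2). This gives
$$\mathfrak q(\partial_{r_1}^OZ,\partial_s^OZ)=0.\tag{6.5}$$
Now subtract (6.5) for $\emptyset$ from (6.5) for $[r_2,r_2+\ell']$, and apply (6.2) as $\ell'\to0$:
$$\varphi(r_2-r_1)\,\mathfrak q(\partial_{r_2}Z,\partial_sZ)+\varphi(r_2-s)\,\mathfrak q(\partial_{r_1}Z,\partial_{r_2}Z)=0.$$
The first term vanishes by (6.5), with $O=\emptyset$ and $r_2$ in place of $r_1$. Thus $\mathfrak q(\partial_{r_1}Z,\partial_{r_2}Z)=0$.

*Step 3.* The last identity holds for all $i$ and all $s>\max(r_1,r_2)$. Differentiate it in $s$. By Kolmogorov's backward equation, the terms coming from $p_{ij}$ are combinations of the same identities and vanish. What remains is
$$\langle\Gamma(i)g_i(s-r_1),g_i(s-r_2)\rangle=0.$$
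By continuity, the bilinear form of $\Gamma(i)$ vanishes on the span of $\{g_i(w):w>0\}$. Finally,
$$g_i(w)=c\int_0^\infty e^{-wy}y^{-2a}\int_0^\infty e^{-\rho y}\psi(\rho,i)\,d\rho\,dy.$$
Uniqueness of the Laplace transform, used twice, shows that a vector orthogonal to all $g_i(w)$ is orthogonal to all $\psi(\rho,i)$. So this span is $\mathcal N(i)$. ∎

Let $\Phi$ solve $d\Phi=\tilde A\Phi\,dt+G\tilde C\Phi\,dW$ with $\Phi(0)=I$. It is invertible, and
$$\sigma^*(t)=\tilde C(\alpha(t))\Phi(t)x_0+\sigma^0(t),\tag{6.6}$$
where $\sigma^0$ does not depend on $x_0$. Under Assumption B, the row vector $\tilde C\Phi$ never vanishes.

**Theorem 6.3.** *Let Assumptions A and B hold. The following statements are equivalent:*

(i) *$V^-(x_0)=V^+(x_0)$ for every $x_0\in\mathbb R^n$;*

(ii) *$\Gamma|_{\mathcal N}=0$.*

*When they hold, the value is $V$. When they fail, $\liminf_{\lambda\to\infty}(V^+-V^-)(\lambda x_0)>0$ for Lebesgue almost every $x_0$.*

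*Proof.* If (ii) holds, Theorem 4.2 gives $V^-=V^+=V$.

For the converse, Fubini's theorem shows that almost every $x_0$ satisfies $\tilde C\Phi x_0\ne0$ almost everywhere for $dt\otimes\mathbb P$. Fix such an $x_0$, a schedule $U$, a bound $\tau$ and $\theta\in(0,\theta_0]$. By (6.6) and bounded convergence, the quantity $\mu$ of Theorem 5.3 at the initial state $\lambda x_0$ tends to zero as $\lambda\to\infty$. Letting then $\theta\to0$ in (5.3), we obtain
$$\liminf_{\lambda\to\infty}(V^+-V^-)(\lambda x_0)\ge\tfrac12\sup_U|\mathcal E(U)|.\tag{6.7}$$
If (ii) fails, the right side is positive by Lemma 6.2. ∎

To treat initial states that are not large, we jam on one short interval. For $s,w\ge0$ put
$$f_j(s,w)=\int_0^\infty\psi(\rho,j)\frac{(s+w+\rho)^a\rho^a}{w+\rho}\,d\rho,$$
$$\Psi_i(s)=\int_0^\infty e^{2Kw}w^{-2a}\sum_jp_{ij}(w)\langle\Gamma(j)f_j(s,w),f_j(s,w)\rangle\,dw.$$
Since $\rho^a/(w+\rho)\le\rho^{a-1}$, the function $f_j$ is continuous on $[0,\infty)^2$ and $|f_j(s,w)|\le c(1+s+w)^a$.

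**Lemma 6.4.** *Let Assumptions A and B hold. If $\Psi_i(s)\ne0$ for some $i$ and some $s>0$, then $V^-(x_0)<V^+(x_0)$ for almost every $x_0$.*

*Proof.* Let $I=[s,s+\tau)$. Take $U=I$ if $\alpha(s)=i$, and $U=\emptyset$ otherwise. By (2.3), $\eta(t,j)=\int_0^tk_j(t,r)\,dB^H(r)$, where
$$k_j(t,r)=\frac{\sin\pi a}{\pi}\,r^{-a}(t-r)^{-a}f_j(r,t-r)\,1_{\{r<t\}}.$$
As $2a<1$, the map $r\mapsto k_j(\cdot,r)$ is continuous from $(0,\infty)$ into $L^2(e^{2Kt}dt)$. Put $X=B^H(s+\tau)-B^H(s)$. By (2.1), as $\tau\to0$,
$$\int_0^\infty e^{2Kt}\Big|\int_Ik_j(t,r)\,dB^H(r)-k_j(t,s)X\Big|_2^2dt=o(\tau^{2a+1})=o(\tau^{2H}).$$
Up to an error of norm $o(\tau^H)$, we therefore have
$$e^U(t)=1_{\{\alpha(s)=i\}}\,k_{\alpha(t)}(t,s)\,\big(X-\Pi_{[0,t]\setminus I}X\big).$$
In particular $\|e^U\|=O(\tau^H)$.

For $t>s$ and small $\tau$, the number $\tau^{-H}|X-\Pi_{[0,t]\setminus I}X|_2$ is the $\|\cdot\|_H$-distance from $1_{[0,1]}$ to the step functions supported in $[-s/\tau,0]\cup[1,(t-s)/\tau]$. It is at most one, and it decreases to a limit $d_H$ independent of $s$ and $t$. Applying (2.2) with a smooth $g$ of integral one supported in $(0,1)$ shows that $d_H>0$. By dominated convergence,
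$$\tau^{-2H}\mathcal E(U)\to\Big(\frac{d_H\sin\pi a}{\pi}\Big)^2\,\mathbb P(\alpha(s)=i)\,e^{2Ks}s^{-2a}\,\Psi_i(s)\ne0.$$

By (6.6) and Fubini's theorem, $\mathbb P(\sigma^*(s)=0)=0$ for almost every $x_0$. For such $x_0$ and fixed $\theta$, right continuity of $\sigma^*$ gives $\mu=o(\tau^{2H})$. Choosing first $\theta$ and then $\tau$ small makes the right side of (5.3) positive. ∎

### 6.1. The form $\Gamma|_{\mathcal N}$ is semidefinite

**Theorem 6.5.** *Let Assumptions A and B hold, and suppose that $\Gamma|_{\mathcal N}\ge0$ and $\Gamma|_{\mathcal N}\ne0$. Then $V^-=V$ for every $x_0$. For almost every $x_0$,*
$$0<(V^+-V^-)(x_0)\le\Delta=\lim_{\lambda\to\infty}(V^+-V^-)(\lambda x_0),\qquad \Delta=\frac12E\int_0^\infty e^{2Kt}\langle\Gamma\eta,\eta\rangle\,dt.$$
*If instead $\Gamma|_{\mathcal N}\le0$ and $\Gamma|_{\mathcal N}\ne0$, then $V^+=V$ for every $x_0$, and the same statements about the gap hold with $|\Delta|$.*

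*Proof.* By symmetry, assume $\Gamma|_{\mathcal N}\ge0$. Theorems 4.2 and 5.3 give $V^-=V$ and $V^+-V^-\le\Delta$. For $U=[0,T)$ we have $e^U=\eta$ on $[0,T]$, so $\mathcal E(U)\to2\Delta$ as $T\to\infty$. The limit now follows from (6.7).

For strict positivity, it suffices by Lemma 6.4 to exclude $\Psi_i\equiv0$. The vectors of $\mathcal N(j)$ on which the form of $\Gamma(j)$ vanishes constitute a subspace $\mathcal N_0(j)$. Suppose that $\Psi_i\equiv0$. Since $p_{ij}(w)>0$ for $w>0$, every $f_j(s,w)$ lies in $\mathcal N_0(j)$. By continuity this includes $w=0$. Hence
$$\frac{\partial f_j}{\partial s}(s,0)=a\int_0^\infty\psi(\rho,j)\rho^{a-1}(s+\rho)^{a-1}d\rho\in\mathcal N_0(j)\qquad(s>0).$$
Write $(s+\rho)^{a-1}=c\int_0^\infty e^{-(s+\rho)y}y^{-a}dy$ and use uniqueness of the Laplace transform twice. We find $\psi(\rho,j)\in\mathcal N_0(j)$ for all $\rho$ and $j$, which contradicts $\Gamma|_{\mathcal N}\ne0$. ∎

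*Remark.* By (3.2), $V+\Delta$ is the payoff when both players ignore the memory of the noise and use $u=\Theta x$. So when $\Gamma|_{\mathcal N}\ge0$, prediction favours Player 1. That player keeps the whole advantage by choosing a strategy second, and loses all of it, in the limit above, by choosing first.

### 6.2. The form $\Gamma|_{\mathcal N}$ has arbitrary sign

**Theorem 6.6.** *Let Assumptions A and B hold, and suppose that*
$$\Lambda(i):=\Big\langle\Gamma(i)P(i)G,\ \int_0^\infty\psi(\rho,i)\,\rho^{2H-2}d\rho\Big\rangle\ne0$$
*for some $i$. Then $V^-(x_0)<V^+(x_0)$ for almost every $x_0$.*

*Proof.* Let primes denote derivatives in $s$. From $\rho^a/(w+\rho)\le\rho^{a-1}$ we get
$$|f_j'|\le c(s+w)^{2a-1},\qquad |f_j''|\le c(s+w)^{2a-2}.$$
Hence, for $s>0$,
$$\Psi_i''(s)=2\int_0^\infty e^{2Kw}w^{-2a}\sum_jp_{ij}(w)\big[\langle\Gamma(j)f_j',f_j'\rangle+\langle\Gamma(j)f_j,f_j''\rangle\big]dw.$$
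The first term in brackets contributes $O(s^{2a-1})$. In the second, replace $w$ by $sw$, and replace $\rho$ by $s\rho$ inside $f_j''$. The function $e^{2Kw}f_j(s,w)$ is bounded for $s\le1$. Moreover $p_{ij}(0)=1_{\{i=j\}}$, $\psi(0,i)=P(i)G$ and $f_i(0,0)=\int_0^\infty\psi(\rho,i)\rho^{2H-2}d\rho$. Dominated convergence gives
$$\lim_{s\downarrow0}s\Psi_i''(s)=2a(a-1)\Lambda(i)\int_0^\infty\!\!\int_0^\infty\frac{w^{-2a}\rho^a(1+w+\rho)^{a-2}}{w+\rho}\,d\rho\,dw.$$
The double integral is positive, and is at most $c\int_0^\infty w^{-2a}(1+w)^{2a-2}dw<\infty$. So $\Psi_i$ does not vanish identically on $(0,\infty)$, and Lemma 6.4 applies. ∎

**Corollary 6.7.** *Let Assumptions A and B hold, with $n=1$ and $P(i)>0$ for all $i$. If $\Gamma\equiv0$, the game has a value for every initial state. Otherwise it has no value for almost every initial state.*

*Proof.* The first statement follows from Theorem 6.3. For the second, the matrix $\mathcal A$ has nonnegative off-diagonal entries, so $\psi(\rho,i)$ has the sign of $G$. Thus $\Lambda(i)$ is a positive multiple of $\Gamma(i)$, and Theorem 6.6 applies. ∎

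**Example.** Take one regime, $\gamma\ge1$ and $\Gamma_\gamma=2(\gamma-1)/(3\gamma-1)\in[0,\frac23)$. Consider
$$dx=(u_1+u_2)\,dt+(x+u_1+u_2)\,dW+dB^H,$$
$$J=\frac12E\int_0^\infty e^{-2t}\Big[\big(\tfrac12+\Gamma_\gamma\big)x^2+u_1^2-\gamma u_2^2\Big]dt.$$
Then $P=\frac12$ solves (3.1), with
$$\hat R=\begin{pmatrix}3/2&1/2\\1/2&1/2-\gamma\end{pmatrix},\qquad \Gamma=\Gamma_\gamma,\qquad \tilde A=-\Gamma_\gamma,\qquad \tilde C=1-\Gamma_\gamma.$$
Assumptions A and B hold with $P_0=1$, so the game with observed noises has a value for all $\gamma\ge1$. With observed state, it has a value for every $x_0$ when $\gamma=1$. For every $\gamma>1$ and every $H\in(\frac12,1)$, we have $V^-=V<V^+$ for almost every $x_0$.

## 7. Conclusion

When a controlled Brownian noise and a fractional noise enter the state in the same direction, the volatility determines how well the players can predict the fractional noise. A player who replies to a known strategy can exploit this at a cost small enough to separate the upper and lower values. Under Assumptions A and B, the value in the pure strategies of Section 4 exists for all initial states exactly when $\Gamma|_{\mathcal N}=0$. We have not computed the gap at a fixed initial state. Randomized strategies and noises entering in several directions also remain to be studied.
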